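# From Weighted to Physical Policy Distance

Claude

*Autonomous unpublished manuscript*

### The Exact Grid-Uniform Exponent for CRRA Portfolios with Bounded Sharpe Ratio

**Abstract.** A primal–dual residual $\mathcal R$ places a constrained portfolio policy within $O(\sqrt{\mathcal R})$ of the optimum when errors are weighted by wealth to the power $1-\gamma$ (Huh, 2026). We determine what survives when that weight is removed. We assume CRRA utility with $\gamma>1$, exogenous coefficients, a deterministic interest rate, polyhedral constraints that allow cash, and a Sharpe ratio at most $\Theta$ over a horizon $T$. In the worst case over grids and dimensions, the root-mean-square policy error under the physical measure has order $\mathcal R^{\alpha/2+o(1)}$. Here $\alpha=m^\star/(m^\star+\gamma-1)$, and $m^\star$ solves an explicit equation in $\gamma$ and $\Theta^2T$. The exponent $\alpha/2$ is always below $1/2$ and decreases to $1/(2\gamma)$ as $\Theta^2T$ grows. The number $m^\star$ is the critical moment of optimal wealth under continuous rebalancing. Markets with one asset, one Brownian motion and a no-short constraint attain the exponent in the limit. A fixed leverage cap reduces the loss to a subpolynomial factor, which is unbounded even in a Merton market.

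## 1. Introduction

Numerical portfolio policies are often judged by their mean-square distance from the optimum along simulated paths. When the optimum is unknown, one would like to infer that distance from a value bracket. Huh (2026) does so on a log-Euler grid. If a feasible deflator leaves a residual $\mathcal R$, the deployed policy $\pi$ lies within $O(\sqrt{\mathcal R})$ of the optimal policy $\pi^\star$.

That distance weights each date and state by $X_k^{1-\gamma}$, where $X_k$ is deployed wealth. Errors made after large gains therefore count for little. We ask whether the weight can be dropped:

$$
D-J(\pi)\le\varepsilon
\quad\Longrightarrow\quad
\begin{cases}
\text{how large can the unweighted policy error be?}\\
\text{how often can }\pi\text{ hold an asset that }\pi^\star\text{ excludes?}
\end{cases}
$$

The obstacle is the upper tail of optimal wealth. A bound on the Sharpe ratio controls myopic demand, but it leaves hedging demand unbounded. A constrained investor can repeatedly profit from a hedge against worsening opportunities, and then see those opportunities recover through a shock that the constraint forbids her to hedge. Optimal wealth acquires a Pareto tail, and a policy can misbehave in that tail at little cost in utility. We compute the heaviest possible tail and show that it determines the exponent in both questions.

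**Relation to value and policy certificates.** The deflator bounds go back to Cvitanić and Karatzas (1992) and were used for policy evaluation by Haugh, Kogan and Wang (2006). The closest work is Huh (2026), whose model, dual class and weighted inequality we use. Its sharpness result concerns a local quadratic model in the weighted metric. Our results are consistent with it and show that the weight is needed. Utility-weighted measures also underlie the expansions of Larsen, Mostovyi and Žitković (2018).

**Relation to integrability and martingale inequalities.** We describe the optimum by the quadratic backward equation of Hu, Imkeller and Müller (2005). BMO and reverse Hölder methods give integrability results for such problems (Kazamaki, 1994; Nutz, 2010; Kramkov and Weston, 2016). We know of no earlier determination of the critical moment of optimal wealth under a Sharpe-ratio bound. Our method is the special-function method of Burkholder (1984), and the alternating example follows the pattern of his extremal transforms of bounded martingales.

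**Contributions.** Under the assumptions in the abstract, we prove the following.

1. **An exact exponent.** For each lighter power of wealth, including no weight at all, we find the best grid-uniform exponent in the residual. It is always worse than the square root (Theorem 1).
2. **A sharp wealth tail.** With continuous rebalancing and convex constraints, optimal wealth has all moments of positive order below $m^\star$. Any higher moment can be infinite (Theorem 2).
3. **The effect of a cap.** If portfolio volatility is at most $L$, the squared error exceeds $\mathcal R$ by a factor of order at most $\exp\{(\gamma-1)L\sqrt{2T\log(1/\mathcal R)}\}$. The constant in this exponent is sharp when $\Theta\ge\gamma L$ (Theorem 3).

**Scope.** The power loss concerns bounds that are uniform over grids, and its examples refine the grid as $\mathcal R\to0$. The subpolynomial loss occurs on a fixed grid. The experiments of Huh (2026) use bounded positions, so Theorem 3 is the result relevant to them. Proofs are collected in the Electronic Companion.

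## 2. Same-grid market and policy errors

Fix $\gamma>1$, $T>0$ and $\Theta>0$, and write

$$
\kappa=\gamma-1,\qquad p=\kappa/\gamma,\qquad \beta=\tfrac12p\,\Theta^2T .
$$

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration. Put $h=T/K$, $t_k=kh$, $\Delta W_k=W_{t_{k+1}}-W_{t_k}$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{t_k}]$.

The excess returns $b_k\in\mathbb R^n$ and loadings $A_k\in\mathbb R^{n\times d}$ are $\mathcal F_{t_k}$-measurable, with $\Sigma_k=A_kA_k^\top\succ0$. Additional coordinates of $W$ can generate the innovations of a predictor. A grid policy chooses $\mathcal F_{t_k}$-measurable weights $\pi_k$ in $\mathcal K=\{\pi:\Gamma\pi\le g\}$.

**Assumption 1.** The coefficients do not depend on the policy, and $0\in\mathcal K$. The interest rate is zero and initial wealth is one. The market price of risk $\theta_k=A_k^\top\Sigma_k^{-1}b_k$ satisfies $|\theta_k|\le\Theta$.

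A deterministic interest rate or a different initial wealth only changes constants.

In terms of the exposure $a_k=A_k^\top\pi_k$, wealth follows

$$
X_{k+1}=X_ke^{\ell_k(a_k)},\qquad \ell_k(a)=a\cdot(\theta_kh+\Delta W_k)-\tfrac12|a|^2h .
$$

The objective is $J(\pi)=\mathbb E\,U(X_K)$ with $U(x)=(1-x^{-\kappa})/\kappa$. Write $V^\star$ for its supremum over grid policies, and $G=V^\star-J(\pi)$.

A *feasible dual* consists of a number $y>0$, adapted multipliers $\mu_k\ge0$, and positive factors $\Lambda_{k+1}$ with $\mathbb E_k\Lambda_{k+1}=1$. Each factor may depend on $\mathcal F_{t_k}$ and on the component of $\Delta W_k$ in $\ker A_k$. With $\vartheta_k=A_k^\top\Sigma_k^{-1}(b_k-\Gamma^\top\mu_k)$, the deflator is

$$
H_0=1,\qquad H_{k+1}=H_k\Lambda_{k+1}\exp\{-g^\top\mu_kh-\vartheta_k\cdot\Delta W_k-\tfrac12|\vartheta_k|^2h\}.
$$

The conjugate of $U$ is $U^\star(z)=1/\kappa-z^p/p$. The dual value and the residual are

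$$
D=\mathbb E\,U^\star(yH_K)+y,\qquad \mathcal R=D-J(\pi)\ge G .
$$

This is the dual class of Huh (2026), including its orthogonal enrichment.

For $0\le\eta\le\kappa$, define

$$
\mathrm{Err}_\eta(\pi)=\mathbb E\sum_{k=0}^{K-1}h\,X_k^{-\eta}\,(\pi_k-\pi_k^\star)^\top\Sigma_k(\pi_k-\pi^\star_k).
$$

Thus $\mathrm{Err}_0$ is the squared error under the physical measure. Up to a bounded continuation coefficient and normalization, $\mathrm{Err}_\kappa$ is the squared distance certified by Huh (2026). We record that certificate in the form we need.

**Proposition 1 (Weighted square-root law; Huh, 2026).** *Under Assumption 1 there is a unique optimal grid policy $\pi^\star$, and $\mathrm{Err}_\kappa(\pi)\le2e^\beta G$.*

## 3. From residual bounds to physical policy distance

For $m>1$, let

$$
I(m)=(\gamma+1)\log\frac{m+\gamma}{m-1}-(\gamma-1)\log\frac{m+\gamma-1}{m}. \tag{1}
$$

This function decreases strictly from $\infty$ to $0$. Define $m^\star>1$ by

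$$
I(m^\star)=\beta .
$$

Let $\omega_\eta(\varepsilon)$ be the supremum of $\mathrm{Err}_\eta(\pi)$ over all primal–dual pairs with $\mathcal R\le\varepsilon$. The supremum runs over all grids, dimensions and markets satisfying Assumption 1, with $(\gamma,\Theta,T)$ fixed.

**Theorem 1 (Exact residual-to-policy exponent).** *Let $0\le\eta<\kappa$.*

*(i) For every $0<m<m^\star$ there is $C=C(\gamma,\beta,m,\eta)$ such that, under Assumption 1, every grid policy and feasible dual satisfy*

$$
\mathrm{Err}_\eta(\pi)\le C\,\mathcal R^{(m+\eta)/(m+\kappa)} .
$$

*(ii) For every $m>m^\star$ there is $c>0$ with the following property. For all small $\varepsilon$, some grid market satisfying Assumption 1 has a primal–dual pair with*

$$
\mathcal R\le\varepsilon,\qquad \mathcal R\le2G,\qquad \mathrm{Err}_\eta(\pi)\ge c\,\varepsilon^{(m+\eta)/(m+\kappa)} .
$$

*This market has $n=d=1$, unit volatility and $\mathcal K=[0,\infty)$, and the dual has $\Lambda\equiv1$.*

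*Consequently,*

$$
\lim_{\varepsilon\downarrow0}\frac{\log\omega_\eta(\varepsilon)}{\log\varepsilon}=\frac{m^\star+\eta}{m^\star+\gamma-1}<1 .
$$

Since $\mathcal R\le2G$ in part (ii), a tighter dual cannot remove the loss.

The physical radius $\sqrt{\mathrm{Err}_0}$ has exponent $\alpha/2$, where $\alpha=m^\star/(m^\star+\kappa)$. Because $I(m)\sim4\gamma/m$ for large $m$,

$$
1-\alpha\sim\tfrac18p^2\Theta^2T\quad\text{as }\Theta^2T\to0,
\qquad
\alpha\downarrow1/\gamma\quad\text{as }\Theta^2T\to\infty .
$$

Table 1 evaluates (1) at the risk aversion used by Huh (2026). A Sharpe bound of $0.5$ over thirty years gives approximately a cube-root law.

*Table 1. Exponents for $\gamma=3$, with $\Theta^2T$ rounded.*

| $\Theta^2T$ | $\to0$ | 1.9 | 4.1 | 7.7 | 15.2 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Critical moment $m^\star$ | $\infty$ | 18 | 8 | 4 | 2 | 1 |
| Radius exponent $\alpha/2$ | 1/2 | 9/20 | 2/5 | 1/3 | 1/4 | 1/6 |

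**Corollary 1 (False inclusion).** *Under Assumption 1, suppose that $(\Sigma_k^{-1})_{ii}\le\chi$ for all $k$. For $\tau>0$ and $0<m<m^\star$,*

$$
\sum_kh\,\mathbb P\{\pi^\star_{k,i}=0,\ \pi_{k,i}\ge\tau\}\le C\chi\tau^{-2}\,\mathcal R^{m/(m+\kappa)},
$$

*where $C=C(\gamma,\beta,m)$. No exponent above $\alpha$ is valid uniformly over grids and markets. This remains true for $\tau=\chi=1$ if one counts only states in which the asset's excess return is $-\Theta$.*

The corresponding weighted mass is $O(\mathcal R)$. The corollary concerns inference from the initial bracket. It does not affect face tests that restart from an individual state.

## 4. Continuous rebalancing and the tail of optimal wealth

The upper bound compares $\pi$ and $\pi^\star$ with a third policy, the optimum under continuous rebalancing. Section 4.1 reduces that comparison to a moment of optimal wealth, and Section 4.2 identifies the critical moment.

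A *continuous market* has predictable exogenous coefficients $(b_t,A_t)$ with $A_tA_t^\top\succ0$ and $|\theta_t|\le\Theta$. Its constraint is a closed convex set $\mathcal K\ni0$. Policies are predictable exposures $a_t\in\mathcal A_t:=A_t^\top\mathcal K$ with $\int_0^T|a_t|^2dt<\infty$ almost surely, and

$$
dX_t=X_t\,a_t\cdot(\theta_t\,dt+dW_t),\qquad X_0=1.
$$

A grid market becomes a continuous market when its coefficients are held constant within periods. Grid policies keep the same wealth at grid dates.

### 4.1 The transfer through a wealth moment

**Lemma 1 (Opportunity process).** *Every continuous market has a continuous process $u$ with values in $[-\beta,0]$ and $u_T=0$, a predictable process $\zeta$, and a policy $a^\circ$ such that, with $z=\theta+\zeta$,*

$$
du=\big[\kappa\big(a^\circ\cdot z-\tfrac\gamma2|a^\circ|^2\big)-\tfrac12|\zeta|^2\big]dt+\zeta\cdot dW, \tag{2}
$$

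$$
(a-a_t^\circ)\cdot(z_t-\gamma a_t^\circ)\le0\qquad\text{for all }a\in\mathcal A_t . \tag{3}
$$

*If $X^\circ$ is the wealth of $a^\circ$, then $e^{u-u_0}(X^\circ)^{-\kappa}$ is a martingale. It is the stochastic exponential of $\int(\zeta-\kappa a^\circ)\cdot dW$.*

Write $V^\circ=J(a^\circ)$.

**Proposition 2 (Moment transfer).** *The policy $a^\circ$ is the unique optimum of the continuous market. For every $m>0$ with $\mathbb E(X_T^\circ)^m<\infty$ and every policy $a$,*

$$
\mathbb E\int_0^T|a_t-a^\circ_t|^2dt\le C_m\big(V^\circ-J(a)\big)^{\frac m{m+\kappa}}\big(\mathbb E(X_T^\circ)^m\big)^{\frac\kappa{m+\kappa}} .
$$

*The constant $C_m$ depends only on $(\gamma,m)$ and is bounded over $m\ge\kappa$.*

**Proposition 3 (Return to the grid).** *Under Assumption 1, every feasible grid dual satisfies $V^\circ\le D$. Hence, for $m$ as in Proposition 2,*

$$
\mathrm{Err}_0(\pi)\le4C_m\,\mathcal R^{\frac m{m+\kappa}}\big(\mathbb E(X_T^\circ)^m\big)^{\frac\kappa{m+\kappa}} . \tag{4}
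$$

This step uses the form of the deflator. It is the reason that Theorem 1(i) is stated for $\mathcal R$ and not for $G$.

### 4.2 The critical moment

**Theorem 2 (Sharp integrability of optimal wealth).**

*(i) For $0<m<m^\star$, every continuous market satisfies $\mathbb E(X_T^\circ)^m\le C(\gamma,\beta,m)$.*

*(ii) For $m>m^\star$, some continuous market with $n=d=1$, unit volatility and $\mathcal K=[0,\infty)$ has $\mathbb E(X^\circ_T)^m=\infty$.*

For example, at $\gamma=3$ optimal wealth has finite variance in every such market when $\Theta^2T\le15.1$. Its variance can be infinite when $\Theta^2T\ge15.2$.

## 5. An extremal no-short market

Take one asset with unit volatility, one Brownian motion, and $\mathcal K=[0,\infty)$, so that $\Gamma=-1$ and $g=0$. Choose $T_0\in(0,T)$ and positive numbers $x_1,x_2,\delta$ with

$$
x_1+x_2=\beta_0:=\tfrac12p\,\Theta^2(T-T_0),\qquad \delta<x_2 .
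$$

Fix $N\in\mathbb N\cup\{\infty\}$. Put $\tau_j=T_0(1-2^{-j})$ and call $[\tau_{j-1},\tau_j]$ window $j$, for positive integers $j\le2N$.

A window is *passed* if its Brownian increment exceeds a threshold. Choose the thresholds so that odd and even windows are passed with respective probabilities

$$
P_1=\frac{1-e^{-x_1}}{1-e^{-x_1-\delta}},\qquad
P_2=\frac{e^{-\delta/\gamma}-e^{-x_2/\gamma}}{1-e^{-x_2/\gamma}} .
$$

The excess return is zero before $T_0$. From $T_0$ onward it equals

$$
\bar\theta=
\begin{cases}
-\Theta,&\text{if the first failed window is odd},\\
+\Theta,&\text{if the first failed window is even},\\
\Theta\sqrt{x_1/\beta_0},&\text{if no window is failed}.
\end{cases}
$$

Until the first failure, a low return in an even window is good news about future opportunities, so the investor hedges by going long. A low return in an odd window is bad news. Hedging it would require a short position, so the constraint binds.

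Let $E_i$ be the event that the first failed window is $2i+1$. Put $w_i=e^{i\delta/\gamma}$, and define $m_\delta$ by $P_1P_2=e^{-m_\delta\delta/\gamma}$.

**Proposition 4 (Pareto tail).** *For $0\le i<N$, optimal terminal wealth equals $w_i$ on $E_i$, and*

$$
\mathbb P(E_i)=(1-P_1)\,w_i^{-m_\delta}.
$$

*For any $m>m^\star$, the parameters can be chosen independently of $N$ so that $m_\delta<m$ and $T_0/T$ is rational.*

The policy in Theorem 1(ii) follows the optimum approximately, except that it buys the excluded asset after $T_0$ on $E_{N-1}$. The mistake has probability of order $w_{N-1}^{-m_\delta}$, while its cost is of order $w_{N-1}^{-m_\delta-\kappa}$.

**Remark 1 (Role of the binding face).** Without the no-short constraint this market is complete. Optimal wealth is then a multiple of a power of the state-price density (Cox and Huang, 1989), so all its moments are finite. The constraint creates the heavy tail.

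## 6. Leverage caps and the Merton class

For $L>0$, let $\omega_0^L$ be the modulus $\omega_0$ restricted to markets in which $|A_k^\top\pi|\le L$ for all $k$ and all $\pi\in\mathcal K$.

**Theorem 3 (Subpolynomial loss under a cap).** *There is $C=C(\gamma,\Theta,T,L)$ such that, for all small $\varepsilon$,*

$$
\omega_0^L(\varepsilon)\le C\varepsilon\exp\{\kappa L\sqrt{2T\log(1/\varepsilon)}\}.
$$

*Moreover,*

$$
\liminf_{\varepsilon\downarrow0}\frac{\log(\omega_0^L(\varepsilon)/\varepsilon)}{\sqrt{2T\log(1/\varepsilon)}}\ge\kappa\min\{L,\Theta/\gamma\}.
$$

*The lower bound uses one-asset Merton markets with an exact dual. On each fixed grid with $K\ge2$, the ratio $\mathrm{Err}_0/\mathcal R$ is unbounded in such a market.*

## 7. Discussion and conclusion

The wealth weight in the square-root certificate cannot be lightened without losing the rate. Without it, the best grid-uniform radius exponent is $m^\star/(2(m^\star+\gamma-1))$. This depends on risk aversion and on $\Theta^2T$, and it depends on dimension only through the Sharpe bound. A cap restores the exponent $1/2$, up to an unbounded subpolynomial factor.

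Three questions are not settled here. We do not decide whether Theorem 1(i) holds at $m=m^\star$, or whether it holds with $G$ in place of $\mathcal R$. The two constants in Theorem 3 also differ when $\Theta<\gamma L$.

---

# Electronic Companion

## S1. Full proofs

We write $\mathcal E$ for the stochastic exponential. For a time or stopping time $\tau$, $\mathbb E_\tau$ denotes expectation given $\mathcal F_\tau$.

### S1.1 A preliminary bound and proof of Proposition 1

In a continuous market, every policy and stopping time $\tau\le T$ satisfy

$$
X_\tau^{-\kappa}\le e^\beta\,\mathbb E_\tau X_T^{-\kappa}. \tag{S1}
$$

To see this, let $Z=\mathcal E(-\int\theta\cdot dW)$ and $\bar Z=Z_T/Z_\tau$. The product $ZX$ is a positive local martingale, so $\mathbb E_\tau[\bar ZX_T]\le X_\tau$. Also,

$$
Z^p=\mathcal E\Big(-p\int\theta\cdot dW\Big)\exp\Big\{-\frac p{2\gamma}\int|\theta|^2dt\Big\},
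$$

so $\mathbb E_\tau\bar Z^p\ge e^{-\beta/\gamma}$. Hölder's inequality gives

$$
e^{-\beta/\gamma}\le\mathbb E_\tau\big[(\bar ZX_T)^pX_T^{-p}\big]\le X_\tau^{p}\big(\mathbb E_\tau X_T^{-\kappa}\big)^{1/\gamma}.
$$

Raising this to the power $\gamma$ proves (S1).

On the grid, put $q_K=1$ and define

$$
\mathcal Q_k(a)=\mathbb E_k[q_{k+1}e^{-\kappa\ell_k(a)}],\qquad q_k=\min_{a\in A_k^\top\mathcal K}\mathcal Q_k(a).
$$

The function $-\kappa\ell_k(a)$ is affine in $a$ plus $\kappa h|a|^2/2$. Hence $\log\mathcal Q_k$ is $\kappa h$-strongly convex. It has a unique minimizer $a_k^\star$ on the constraint set, and feasible $a$ satisfy

$$
\mathcal Q_k(a)\ge q_k\big(1+\tfrac12\kappa h|a-a_k^\star|^2\big).
$$

Cash is feasible, so $q_k\le1$ by induction. Applying (S1) to $a^\star$ gives $q_k\ge e^{-\beta}$. Telescoping $\mathbb E[q_kX_k^{-\kappa}]$ yields

$$
\mathbb EX_K^{-\kappa}-q_0=\mathbb E\sum_kX_k^{-\kappa}\big(\mathcal Q_k(a_k)-q_k\big)\ge\tfrac12\kappa e^{-\beta}\,\mathbb E\sum_khX_k^{-\kappa}|a_k-a_k^\star|^2 .
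$$

Thus $a^\star$ is the unique optimum, and the left side equals $\kappa G$. ∎

### S1.2 Proof of Lemma 1

We use the following result of Kobylanski (2000, Theorem 2.3). On a Brownian filtration, let $f_t(\zeta)$ be predictable, continuous in $\zeta$, and bounded in absolute value by $C(1+|\zeta|^2)$. Then the equation

$$
du=-f_t(\zeta_t)\,dt+\zeta_t\cdot dW,\qquad u_T=0,
$$

has a solution with $u$ bounded and continuous and $\mathbb E\int_0^T|\zeta|^2dt<\infty$.

Apply it to

$$
f_t(\zeta)=\tfrac12|\zeta|^2-\kappa\max_{a\in\mathcal A_t}\big\{a\cdot(\theta_t+\zeta)-\tfrac\gamma2|a|^2\big\}.
$$

The maximum lies between $0$ and $|\theta_t+\zeta|^2/(2\gamma)$, so the hypotheses hold. The maximizer $a^\circ_t$ is the projection of $z_t/\gamma$ onto $\mathcal A_t$. This gives (2), (3) and $|a^\circ|\le|z|/\gamma$.

By Itô's formula,

$$
e^{u-u_0}(X^\circ)^{-\kappa}=\mathcal E\Big(\int(\zeta-\kappa a^\circ)\cdot dW\Big).
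$$

This is a supermartingale, so $\mathbb E(X_T^\circ)^{-\kappa}<\infty$. By (S1) and the boundedness of $u$, its values at stopping times are uniformly integrable. It is therefore a martingale, and

$$
e^{u_t}=\mathbb E_t(X_T^\circ/X_t^\circ)^{-\kappa}\ge e^{-\beta}.
$$

Finally, $e^u$ is bounded and has nonnegative drift, because the maximum in $f$ is nonnegative. Hence $e^{u_t}\le\mathbb E_te^{u_T}=1$. ∎

### S1.3 Proof of Proposition 2

Define $d\mathbb Q=e^{-u_0}(X_T^\circ)^{-\kappa}d\mathbb P$. By Lemma 1, $W^{\mathbb Q}=W-\int(\zeta-\kappa a^\circ)dt$ is a $\mathbb Q$-Brownian motion. For a policy $a$ with $J(a)>-\infty$, put

$$
M=\int_0^T(a-a^\circ)\cdot dW^{\mathbb Q},\qquad Y=\int_0^T|a-a^\circ|^2dt,\qquad G^\circ=V^\circ-J(a).
$$

The wealth equation and (3) give

$$
\log\frac{X_T}{X_T^\circ}=M-\frac Y2+\int_0^T(a-a^\circ)\cdot(z-\gamma a^\circ)\,dt\le M-\frac Y2 .
$$

Consequently,

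$$
\mathbb E^{\mathbb Q}e^{-\kappa M+\kappa Y/2}\le\mathbb E^{\mathbb Q}(X_T/X_T^\circ)^{-\kappa}=1+\kappa e^{-u_0}G^\circ .
$$

The exponential supermartingale inequality also gives $\mathbb E^{\mathbb Q}e^{M/2-Y/8}\le1$.

Let $\lambda=1/(1+2\kappa)$ and $c=\kappa\lambda/4$. Then

$$
\lambda(-\kappa M+\kappa Y/2)+(1-\lambda)(M/2-Y/8)=cY .
$$

Convexity of the exponential gives $\mathbb E^{\mathbb Q}e^{cY}\le1+\lambda\kappa e^{-u_0}G^\circ$, that is,

$$
\mathbb E\big[(X_T^\circ)^{-\kappa}(e^{cY}-1)\big]\le4c\,G^\circ . \tag{S2}
$$

In particular $G^\circ\ge0$, with equality only if $Y=0$. This proves optimality and uniqueness.

Put $s=1+\kappa/m$. There is a finite $c_s$ such that $v^s\le c_s(e^{cv}-1)$ for all $v\ge0$. For $s\le2$ one may take $c_s=2c^{-2}$. Hölder's inequality gives

$$
\mathbb EY\le\big(\mathbb E[Y^s(X_T^\circ)^{-\kappa}]\big)^{1/s}\big(\mathbb E(X_T^\circ)^m\big)^{1-1/s}.
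$$

By (S2), the first expectation on the right is at most $4c\,c_sG^\circ$. Since $1/s=m/(m+\kappa)$, the proposition follows. ∎

### S1.4 Proof of Proposition 3

Take any continuously rebalanced policy $\pi_t\in\mathcal K$, fix $k$, and condition on $\mathcal F_{t_k}$. The later increments of $W$ split into independent components in $\operatorname{Range}(A_k^\top)$ and $\ker A_k$.

Reveal the kernel component of $\Delta W_k$ at time $t_k$. This determines $\Lambda_{k+1}$, and the range component remains a Brownian motion in the enlarged filtration. On $[t_k,t_{k+1}]$, the positive process

$$
X_t\exp\{-(g^\top\mu_k+\tfrac12|\vartheta_k|^2)(t-t_k)-\vartheta_k\cdot(W_t-W_{t_k})\}
$$

is driven by the range component alone. Its relative drift is $-\mu_k^\top(g-\Gamma\pi_t)\le0$, so it is a supermartingale. Multiplying by $H_k\Lambda_{k+1}$ and averaging over the kernel component gives

$$
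\mathbb E_k[H_{k+1}X_{t_{k+1}}]\le H_kX_{t_k}.
$$

Thus $\mathbb E[H_KX_T]\le1$. The inequality $U(x)\le U^\star(yH_K)+yH_Kx$ now gives $V^\circ\le D$.

It follows that

$$
V^\circ-J(\pi^\star)\le V^\circ-J(\pi)\le\mathcal R .
$$

Apply Proposition 2 to both grid policies and use $|a-a^\star|^2\le2|a-a^\circ|^2+2|a^\star-a^\circ|^2$. This proves (4). ∎

### S1.5 The function $I$ and proof of Theorem 2(i)

Differentiating (1) gives

$$
I'(m)=-\frac{(\gamma+1)^2}{(m+\gamma)(m-1)}+\frac{(\gamma-1)^2}{m(m+\gamma-1)}<0,
$$

because the first denominator is smaller than the second. Also $I(1+)=\infty$ and $I(\infty)=0$.

For $m>1$, define

$$
F_1(\psi)=\psi(\psi-1),\qquad F_2(\psi)=\Big(\psi+\frac m\gamma\Big)\Big(\psi+\frac{m-1}\gamma\Big),\qquad F=\max\{F_1,F_2\}.
$$

The difference $F_2-F_1$ is affine and increasing. It vanishes at

$$
\psi_0=-\frac{m(m-1)}{\gamma(\gamma+2m-1)}\in\Big(-\frac{m-1}\gamma,\,0\Big).
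$$

Hence $F>0$ everywhere, and direct integration gives

$$
\bar x_1:=\int_{-\infty}^{\psi_0}\frac{d\psi}{F_1}=\log\frac{\psi_0-1}{\psi_0}=\log\frac{(m+\gamma)(m+\gamma-1)}{m(m-1)},
$$

$$
\bar x_2:=\int_{\psi_0}^{\infty}\frac{d\psi}{F_2}=\gamma\log\frac{\gamma\psi_0+m}{\gamma\psi_0+m-1}=\gamma\log\frac{m(m+\gamma)}{(m-1)(m+\gamma-1)} .
$$

These formulas imply

$$
\int_{\mathbb R}\frac{d\psi}{F}=\bar x_1+\bar x_2=I(m),
\qquad
\frac\gamma{e^{\bar x_1}-1}+\frac1{1-e^{-\bar x_2/\gamma}}=m . \tag{S3}
$$

In the second identity, the two summands are $-\gamma\psi_0$ and $\gamma\psi_0+m$.

**The special function.** By Jensen's inequality it suffices to treat $1<m<m^\star$. Then $I(m)>\beta$, so $\int_{\mathbb R}(F+\epsilon)^{-1}d\psi>\beta$ for some $\epsilon>0$. Separation of variables gives a $C^1$ solution of

$$
\psi'(u)=-F(\psi(u))-\epsilon
$$

on the closed interval $[-\beta,0]$. Put $\Phi(u)=\exp\int_0^u\psi$. This function is $C^2$, positive, and depends only on $(\gamma,\beta,m)$.

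**The drift.** Write $a=a^\circ$. By (2) and Itô's formula, twice the relative drift of $(X^\circ)^m\Phi(u)$ is

$$
(\psi'+\psi^2-\psi)|\zeta|^2+2\kappa\psi\,a\cdot z-\kappa\gamma\psi|a|^2+2m\psi\,a\cdot\zeta+2m\,a\cdot\theta+m(m-1)|a|^2 .
$$

Substituting $\zeta=z-\theta$ turns this into $\psi'|z|^2+\Xi+R$, where

$$
\Xi=\psi(\psi-1)|z|^2+2(m+\kappa)\psi\,a\cdot z+\big(m(m-1)-\kappa\gamma\psi\big)|a|^2,
$$

$$
R=(\psi'+\psi^2-\psi)(|\theta|^2-2\theta\cdot z)+2m(1-\psi)\,a\cdot\theta .
$$

We claim that $\Xi\le F(\psi)|z|^2$. If $z=0$, then $a=0$ and the claim is trivial. Otherwise, set

$$
v_1=\gamma\,a\cdot z/|z|^2,\qquad v_2=\gamma^2|a|^2/|z|^2 .
$$

Taking the competitor $0$ in (3) gives $0\le v_2\le v_1$. The inequality $|z-\gamma a|^2\ge0$ gives $v_2\ge2v_1-1$. Thus $(v_1,v_2)$ lies in the triangle with vertices $(0,0)$, $(1,1)$ and $(\tfrac12,0)$.

The ratio $\Xi/|z|^2$ is affine in $(v_1,v_2)$. Its values at these vertices are, respectively,

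$$
F_1(\psi),\qquad F_2(\psi),\qquad \psi\Big(\psi+\frac{m-1}\gamma\Big).
$$

The third is at most $F_1(\psi)$ when $\psi\le0$, and at most $F_2(\psi)$ when $\psi\ge0$. This proves the claim.

Since $\psi$ and $\psi'$ are bounded and $|a|\le|z|/\gamma$, twice the relative drift is at most

$$
-\epsilon|z|^2+C_1(\Theta|z|+\Theta^2)\le2C_2\Theta^2,
$$

with constants depending only on $(\gamma,\beta,m)$. Therefore $e^{-C_2\Theta^2t}(X_t^\circ)^m\Phi(u_t)$ is a positive supermartingale. Using $u_T=0$ and $\Theta^2T=2\beta/p$, we obtain

$$
\mathbb E(X_T^\circ)^m\le e^{2C_2\beta/p}\max_{[-\beta,0]}\Phi . \qquad∎
$$

### S1.6 Proof of Proposition 4 and Theorem 2(ii)

**An explicit pair.** Call a window *reached* if all earlier windows were passed. For a reached window $j$, define $\xi_j$ as follows.

| | passed | failed |
|---|---|---|
| $j$ odd | $e^{-\delta}$ | $e^{x_1}$ |
| $j$ even | $e^{\delta/\gamma}$ | $e^{(\delta-x_2)/\gamma}$ |

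For other windows put $\xi_j=1$. The definitions of $P_1$ and $P_2$ give $\mathbb E_{\tau_{j-1}}\xi_j=1$.

Within a reached window, $\mathbb E_t\xi_j$ is an affine function of a Gaussian distribution function, and it is bounded away from zero. It therefore equals $\mathcal E(\int_{\tau_{j-1}}^{\cdot}\nu\,dW)_t$, where $\nu_t$ is a continuous function of time and the running increment, and

$$
|\nu_t|\le C(\tau_j-t)^{-1/2}.
$$

The integral of $\nu^2$ over the window is finite almost surely, since the martingale is bounded above and away from zero. Monotonicity of $\xi_j$ in the increment gives $\nu\le0$ in odd windows and $\nu\ge0$ in even windows. Set $\nu=0$ at all other times before $T_0$.

Define a policy and a multiplier by

$$
(a_t,\mu_t)=(\nu_t^+,\nu_t^-)\ \text{ for }t<T_0,\qquad
(a_t,\mu_t)=(\bar\theta^+/\gamma,\ \bar\theta^-)\ \text{ for }t\ge T_0,
$$

and let $H=\mathcal E(-\int(\theta+\mu)dW)$. Almost surely only finitely many windows are reached, and

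$$
X_{T_0}=\prod_{j\text{ even}}\xi_j,\qquad H_{T_0}=\prod_{j\text{ odd}}\xi_j .
$$

**Optimality.** Each passed odd–even pair contributes the factor $1$ to $H_{T_0}X_{T_0}^\gamma$. In the three cases defining $\bar\theta$, this product therefore equals $e^{x_1}$, $e^{-x_2}$ and $1$, respectively.

Between $T_0$ and $T$, the product $HX^\gamma$ is multiplied by $\exp\{\tfrac12p(\bar\theta^+)^2(T-T_0)\}$. In the three cases this factor is $1$, $e^{\beta_0}$ and $e^{x_1}$. Hence $H_TX_T^\gamma=e^{x_1}$ in every case, so

$$
U'(X_T)=yH_T\qquad\text{with }y=e^{-x_1}.
$$

The partial products of the $\xi_j$ form a martingale. It is bounded, because a passed pair contributes $e^{-p\delta}<1$. Also, $HX$ is a martingale after $T_0$. Thus $\mathbb E[H_TX_T]=1$, and

$$
J(a)=\mathbb E\,U^\star(yH_T)+y . \tag{S4}
$$

For any other nonnegative policy $a'$, the product $HX'$ has relative drift $-\mu a'\le0$. The right side of (S4) therefore bounds $J(a')$, and $a=a^\circ$.

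**The tail.** On $E_i$ we have $X_T=X_{T_0}=w_i$, and

$$
\mathbb P(E_i)=(1-P_1)(P_1P_2)^i=(1-P_1)w_i^{-m_\delta}.
$$

Differentiating $\log P_1$ and $\log P_2$ at $\delta=0$ gives

$$
\lim_{\delta\downarrow0}m_\delta=\frac\gamma{e^{x_1}-1}+\frac1{1-e^{-x_2/\gamma}} . \tag{S5}
$$

Given $m>m^\star$, we have $I(m)<\beta$. Choose $T_0$ small, with $T_0/T$ rational, so that $\beta_0>I(m)$. Take $x_1=\bar x_1$ from (S3), so that $x_2=\beta_0-\bar x_1>\bar x_2$. The limit (S5) is then strictly below $m$, and $m_\delta<m$ for small $\delta$.

This proves Proposition 4. For $N=\infty$ it gives

$$
\mathbb E(X_T^\circ)^m\ge(1-P_1)\sum_{i\ge0}w_i^{m-m_\delta}=\infty,
$$

which proves Theorem 2(ii). ∎

### S1.7 Proof of Theorem 1 and Corollary 1

**Upper bound.** For $\eta=0$, combine (4) with Theorem 2(i). For general $\eta$, Hölder's inequality gives

$$
\mathrm{Err}_\eta\le\mathrm{Err}_0^{\,1-\eta/\kappa}\,\mathrm{Err}_\kappa^{\,\eta/\kappa}.
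$$

By Proposition 1, the resulting exponent of $\mathcal R$ is

$$
\Big(1-\frac\eta\kappa\Big)\frac m{m+\kappa}+\frac\eta\kappa=\frac{m+\eta}{m+\kappa}.
$$

**A bad continuous policy.** Fix $m>m^\star$ and parameters from Proposition 4. Take $N$ finite, and write $E=E_{N-1}$ and $w=w_{N-1}$.

Modify $a^\circ$ by holding weight $1$ after $T_0$ on $E$, where the excess return is $-\Theta$. On $E$, this multiplies the conditional expectation of $X_T^{-\kappa}$ by $e^{\kappa(\Theta+\gamma/2)(T-T_0)}$. By (S4), the residual of the modified policy against $(y,H)$ is

$$
r_N=\frac{e^{\kappa(\Theta+\gamma/2)(T-T_0)}-1}{\kappa}\,\mathbb P(E)\,w^{-\kappa}=c_1w^{-m_\delta-\kappa},
$$

where $c_1>0$ does not depend on $N$.

**Passage to a grid.** Use uniform grids containing $T_0$ and $\tau_1,\dots,\tau_{2N}$. On these grids the market satisfies Assumption 1. Its predictor records the first failure so far and the running increment in the current window.

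For small $\rho>0$, replace $\nu$ by zero during the last $\rho$ units of time in each window. Then sample it at left grid endpoints, keeping everything after $T_0$ unchanged. This gives a feasible grid dual with $\Lambda\equiv1$, and grid versions of the original and modified policies.

Keep $N$ fixed, let $h\to0$, and then let $\rho\to0$. We check convergence in each limit.

- For fixed $\rho$, the truncated integrand is bounded and piecewise continuous. Its sampled versions converge in $L^2(dt\otimes\mathbb P)$, so $X_{T_0}$ and $H_{T_0}$ converge in probability. Bounded exposures make $X_{T_0}^{-\kappa}$ uniformly integrable.
- As $\rho\to0$, each factor $\mathbb E_{\tau_j-\rho}\xi_j$ converges almost surely to $\xi_j$. Wealth at $T_0$ stays above $e^{-Nx_2/\gamma}$, so bounded convergence applies to $X_{T_0}^{-\kappa}$.
- In both limits $H_{T_0}^p$ is uniformly integrable, since $\mathbb EH_{T_0}\le1$ and $p<1$.

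Conditioning at $T_0$ multiplies $X_{T_0}^{-\kappa}$ and $H_{T_0}^p$ by fixed bounded variables. Hence the dual value and both policy values converge.

For the modified grid policy, it follows that $\mathcal R\to r_N$. Comparison with the unmodified grid policy gives $\liminf G\ge r_N$. Also $\mathbb E[\mathbf 1_EX_{T_0}^{-\eta}]\to\mathbb P(E)w^{-\eta}$. We can therefore choose $\rho$ and $h$ so that

$$
\mathcal R\le2r_N,\qquad \mathcal R\le2G,\qquad \mathbb E[\mathbf 1_EX_{T_0}^{-\eta}]\ge\tfrac12\mathbb P(E)w^{-\eta}.
$$

**The policy error.** On $E$ after $T_0$, the market has constant excess return $-\Theta$, so the optimal grid weight is zero. The deployed weight is one, and deployed wealth is a supermartingale there. Jensen's inequality gives

$$
\mathrm{Err}_\eta\ge(T-T_0)\,\mathbb E[\mathbf 1_EX_{T_0}^{-\eta}]\ge c_2\,r_N^{(m_\delta+\eta)/(m_\delta+\kappa)},
$$

with $c_2>0$ independent of $N$.

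The sequence $r_N$ decreases geometrically. For small $\varepsilon$, the least $N$ with $2r_N\le\varepsilon$ has $r_N\ge c_3\varepsilon$. Since $m_\delta<m$ and $(m+\eta)/(m+\kappa)$ increases with $m$, part (ii) follows. Letting $m\to m^\star$ in both parts gives the limit in Theorem 1.

**The corollary.** Its upper bound follows from Markov's inequality, Theorem 1(i), and

$$
(\pi_{k,i}-\pi^\star_{k,i})^2\le(\Sigma_k^{-1})_{ii}\,|a_k-a_k^\star|^2 .
$$

In the example, the expected false-inclusion time is at least $(T-T_0)\mathbb P(E)$, which is a constant multiple of $r_N^{m_\delta/(m_\delta+\kappa)}$. This proves sharpness. ∎

### S1.8 Proof of Theorem 3

**Upper bound.** Since $|a^\circ|\le L$, Itô's formula gives

$$
\mathbb E(X_T^\circ)^m\le\exp\{m\Theta LT+\tfrac12m^2L^2T\}.
$$

For $m\ge\kappa$ and $\mathcal R\le\varepsilon<1$, inequality (4) therefore yields

$$
\mathrm{Err}_0\le C\varepsilon\exp\Big\{\frac\kappa m\log\frac1\varepsilon+\frac{\kappa mL^2T}2\Big\},
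$$

with $C$ independent of $m$. Choose $m=\sqrt{2\log(1/\varepsilon)}/(L\sqrt T)$, which exceeds $\kappa$ for small $\varepsilon$.

**Lower bound.** Put $L'=\min\{L,\Theta/\gamma\}$. Take one asset with unit volatility, constant excess return $\gamma L'$ and $\mathcal K=[0,L]$. On every grid the optimal weight is $L'$. The dual with $\mu=0$, $\Lambda=1$ and optimal $y$ is exact.

Fix $K\ge2$ and put $t=T-h$. Follow the optimum, except that the policy holds cash in the last period when $W_t>v\sqrt t$. With $\overline{\mathrm N}$ the standard normal tail, Gaussian integration gives

$$
\mathrm{Err}_0=hL'^2\,\overline{\mathrm N}(v),\qquad
\mathcal R=G=c_h\,\overline{\mathrm N}\big(v+\kappa L'\sqrt t\big),
$$

where $c_h>0$ does not depend on $v$.

Choose $v$ so that $\mathcal R=\varepsilon$. As $\varepsilon\downarrow0$, we have $v\sim\sqrt{2\log(1/\varepsilon)}$, and the Gaussian tail asymptotic gives

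$$
\log(\mathrm{Err}_0/\varepsilon)\sim\kappa L'\sqrt{2(T-h)\log(1/\varepsilon)} .
$$

This proves the fixed-grid assertion. Since $K$ is arbitrary, it also proves the lower bound for $\omega_0^L$. ∎
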